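# Online Algorithm Portfolios Below the Factor of Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that learns online how to interleave $k$ heuristics on instances labeled with $M$ Boolean features, under a time limit $B$ per instance. Simultaneously for every feature, its expected CPU time is at most $4-(4\pi^2+o(1))/\ln^2B$ times that of the best schedule for that feature, plus a term independent of the number of instances. This improves the guarantee of Streeter and Smith, which has ratio 4 and additive term $O(n^{3/4})$ on $n$ instances. The constant $4\pi^2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The additive term is optimal up to a constant factor when $M\ge k\log_2B$.

## 1 Introduction

For most hard computational problems there are several good heuristics, each of which is fast on some instances and very slow on others. A user with many instances to solve can hedge by dividing CPU time among the heuristics, and can refine the division with experience. Cheap features of an instance, such as its size or origin, may indicate which division is appropriate.

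Streeter and Smith [18] gave an efficient algorithm for this task. On the instances having any given feature, it takes at most 4 times as long as the best fixed schedule, plus $O(n^{3/4})$, where $n$ counts all the instances. Two questions arise. Must the additive term grow with $n$? And is 4 the right ratio?

The second question may appear settled, since ratio $4-\epsilon$ is NP-hard for each fixed $\epsilon>0$ [8]. However, the online problem comes with a time limit $B$, and the hardness result allows $B$ to grow. We show that a ratio strictly below 4 is achievable for every $B$, in time nearly linear in $B$, and we determine the second term of the best such ratio. The same algorithm has an additive term that does not depend on $n$.

Our contribution is theoretical. We report no experiments, and the absolute constant in our additive term is large.

### 1.1 Formal setup

We use the model of [18]. There is a set $\mathcal H$ of $k$ heuristics. A run of $h$ on instance $x$ needs time $T(h,x)\in\{1,2,\dots\}\cup\{\infty\}$. This time may be random, and distinct runs are independent.

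**Definition (schedule).** *A schedule $S$ is a list of pairs $(h,\tau)\in\mathcal H\times\mathbb R_{>0}$, each granting $\tau$ time units to $h$. For each heuristic, either every pair starts a fresh run (the restart model), or all pairs extend one run (the suspend-and-resume model). The time at which $S$ solves $x$ is $T(S,x)$.*

An arbitrary fixed sequence $x_1,\dots,x_n$ is presented one instance at a time. The online algorithm sees the nonempty set $F_i\subseteq\{1,\dots,M\}$ of features that are true for $x_i$. It then runs heuristics until $x_i$ is solved or $B\ge2$ time units have been spent. In either case the instance becomes *closed*, and until then it is *open*. The algorithm observes only the outcomes of its own runs.

Let $T(x_i)\le B$ be the time the algorithm spends on $x_i$, and let $\mathcal X_j$ consist of the instances with feature $j$. Define

$$\mathrm{OPT}_j=\inf_S\sum_{x\in\mathcal X_j}\mathbb E[\min\{B,T(S,x)\}],$$

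where $S$ may use either execution model for each heuristic. Throughout,

$$K=k\log_2B,\qquad \alpha_B=\frac{4}{1+\pi^2/(\ln B+20)^2}=4-\frac{4\pi^2}{\ln^2B}+O\!\left(\frac1{\ln^3B}\right).$$

### 1.2 Summary of results

In §2, we state the guarantees on which we improve.

In §3, we present an algorithm that satisfies, for all features $j$ at once,

$$\mathbb E\Big[\sum_{x\in\mathcal X_j}T(x)\Big]\le\alpha_B\,\mathrm{OPT}_j+O\big(KB\log(2KM)\big).$$

It does not need to know $n$, never exceeds the time limit, and makes no runs on an instance after solving it.

In §4, we prove two lower bounds. First, for large $K$ and $B$ and any $M\ge K$, an additive term $\Omega(KB\log M)$ is necessary, even with ratio 4 and unlimited computation. Second, no polynomial-time algorithm can replace $4\pi^2$ by a larger constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

In §5, we discuss related work and the origins of the techniques we use.

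## 2 Background

### 2.1 The offline problem

When all running times are 1 or $\infty$, finding the best schedule for known instances is the MIN-SUM SET COVER problem.

**Theorem 1** (Feige, Lovász and Tetali [8]; Streeter, Golovin and Smith [16, 17]). *Given the running-time distributions, a greedy algorithm finds a schedule whose total expected time is within a factor 4 of optimal. For each fixed $\epsilon>0$, ratio $4-\epsilon$ is NP-hard, already for MIN-SUM SET COVER.*

### 2.2 The online problem with features

The algorithm $\mathbf{OG}^{se}$ of [18] keeps one copy of the online greedy algorithm of [15] per feature, and chooses among the copies with a sleeping experts algorithm. It obtains feedback by running every heuristic for time $O(B\log B)$ on a random $\Theta(n^{-1/4})$ fraction of the instances.

**Theorem 2** (Streeter and Smith [18, Theorem 3]). *For each $j$, the expected time that $\mathbf{OG}^{se}$ spends on $\mathcal X_j$ is at most*

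$$4\min_S\sum_{x\in\mathcal X_j}\mathbb E[T(S,x)]+O(n^{3/4}),$$

*where the hidden factor depends on $k$, $B$ and $M$.*

The minimum in Theorem 2 is at least $\mathrm{OPT}_j$, so our benchmark is at least as demanding. Neither theorem is used in our proofs.

## 3 Exploiting the Time Limit

Our algorithm divides the work on each instance into phases. Each phase has its own learner, which tries to close as many instances as possible per unit of CPU time. We first describe the learner, then the phase lengths, and then the algorithm.

### 3.1 A bandit learner with features

Consider a game with a finite action set $\mathcal A$ and a bounded, possibly random, number of rounds. The history determines whether there is another round. If there is, the history also determines a nonempty feature set $F$, which is revealed, and a vector $\mu\in[0,1]^{\mathcal A}$, which is hidden. The learner plays an action $a'$ and observes a gain $g\in[0,1]$ with conditional mean $\mu(a')$.

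The following learner is Exp3 [1] with the normalization that Freund *et al.* [10] introduced for specialists.

---

**Learner $\mathcal E(\mathcal A,\epsilon)$**, for $0<\epsilon\le1$

Set $\gamma=\epsilon/4$, $\eta=\gamma/|\mathcal A|$, and $w_{j,a}=1$ for all features $j$ and actions $a$. In each round:

1. Let $q$ be the distribution with $q(a)\propto\sum_{j\in F}w_{j,a}$. Draw $a'$ from $p(a)=(1-\gamma)q(a)+\eta$.
2. Observe $g$. Set $\hat g(a')=g/p(a')$, and $\hat g(a)=0$ for $a\ne a'$.
3. Let $Z=\sum_aq(a)e^{\eta\hat g(a)}$. For all $j\in F$ and all $a$, multiply $w_{j,a}$ by $e^{\eta\hat g(a)}/Z$.

---

**Lemma 1.** *Fix $j$, and let $\sum'$ denote a sum over the rounds with $j\in F$. Let $G=\mathbb E\sum'g$ and $G^*=\max_a\mathbb E\sum'\mu(a)$. Then*

$$G^*\le(1+\epsilon)\left(G+\frac{4|\mathcal A|\ln(M|\mathcal A|)}{\epsilon}\right).$$

*Proof.* Step 3 preserves the total weight $M|\mathcal A|$. Hence for every $a$,

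$$\textstyle\sum'\big(\eta\hat g(a)-\ln Z\big)\le\ln(M|\mathcal A|).$$

We have $\eta\hat g\le1$, $q\le p/(1-\gamma)$, and $e^y\le1+y+y^2$ on $[0,1]$. Therefore

$$(1-\gamma)\ln Z\le\eta g+\eta^2\sum_a\hat g(a).$$

The conditional mean of $\hat g(a)$ is $\mu(a)$. Taking expectations for the maximizing action gives

$$(1-\gamma)G^*\le G+\eta|\mathcal A|G^*+\ln(M|\mathcal A|)/\eta.$$

The lemma follows because $\eta|\mathcal A|=\gamma$ and $1/(1-2\gamma)\le1+\epsilon$. □

### 3.2 Choosing the phases

Write $\alpha=\alpha_B$ and $\Lambda=\ln B+20$, and define

$$Q(z)=z^2-\alpha z+\alpha=(z-\alpha/2)^2+\omega^2,\qquad\omega=\frac{\alpha\pi}{2\Lambda}.$$

Then $3.9<\alpha<4$ and $0<\omega^2<0.1$. Starting from $t_0=B$ and $z_0=(\alpha-1)/2$, let

$$Q_r=Q(z_r),\qquad\epsilon_r=\frac{Q_r^2}{16},\qquad t_{r+1}=\frac{t_r}{1+\epsilon_r},\qquad z_{r+1}=z_r+\frac{\epsilon_rQ_r(1+Q_r)}{z_r}.$$

Let $m$ be the first index with $t_m\le1$. It exists because $\epsilon_r\ge\omega^4/16$. Finally, put

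$$\beta_r=z_rt_r,\qquad\lambda_r=\frac{z_{r+1}}{(1+\epsilon_r)^3},\qquad\Delta_r=\frac{\alpha(t_r-t_{r+1})}{\lambda_r}.$$

Phase $r$ will have nominal length $\Delta_r$, and will be compared with the first $t_r$ time units of the benchmark schedule. The number $\beta_r$ is a potential carried by each instance still open after phase $r$.

The idea behind the recurrence is as follows. If $\alpha$ were 4, we could keep $z$ at the root $z=2$ of $Q$, apart from rounding and learning errors. For $\alpha<4$ there is no root and $z$ has to move, but it passes $\alpha/2$ slowly enough to last through all time scales from $B$ down to 1. Moreover, $\epsilon_r$ is small only when $t_r\ll B$, where accurate learning is cheap.

**Lemma 2.** *The following hold, with $r$ ranging over $0,\dots,m-1$.*

*(a) $1.45<z_r<z_{r+1}<2.6$ and $\epsilon_r<0.01$. In particular, $\lambda_r>1$.*

*(b) $\beta_r-\beta_{r+1}\le(\lambda_r-1)\Delta_r$.*

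*(c) $\sum_rt_r/\epsilon_r^3=O(B)$.*

*Proof.* (a) Let $\bar z=(\alpha+1)/2<2.5$. As long as $z_r<\bar z$, we have $Q_r\le0.35$, $\epsilon_r<0.01$, and

$$0<z_{r+1}-z_r\le\epsilon_rQ_r.\tag1$$

So it suffices to show that if $z_r$ ever reaches $\bar z$, then $t_r\le1$ at the first such index.

Let $\psi(z)=z/Q(z)$. For $z_r<\bar z$, let $I_r=[z_r,\min\{z_{r+1},\bar z\}]$. On $I_r$ we have $|Q'|\le1$, so $Q\ge0.99Q_r$ by (1), and

$$|\psi'|=|Q-zQ'|/Q^2\le3/Q_r^2.$$

Thus $\psi\le\psi(z_r)+0.1$ on $I_r$. It follows that

$$\ln(1+\epsilon_r)\ge\frac{\epsilon_r}{1+\epsilon_r}=\frac{(z_{r+1}-z_r)\,\psi(z_r)}{(1+Q_r)(1+\epsilon_r)}\ge|I_r|\big(\psi(z_r)-2.6\big)\ge\int_{I_r}(\psi-3),$$

where we used $\psi(z_r)(Q_r+\epsilon_r)\le2.6$. Summing, the first index $r$ with $z_r\ge\bar z$ satisfies

$$\ln\frac B{t_r}\ge\int_{z_0}^{\bar z}\psi(z)\,dz-3=\frac\alpha\omega\arctan\frac1{2\omega}-3\ge\frac\alpha\omega\left(\frac\pi2-2\omega\right)-3\ge\Lambda-11>\ln B.$$

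(b) We have $\alpha(1+\epsilon_r)^3\le\alpha+16\epsilon_r=\alpha+Q_r^2$. Using also $z_{r+1}\ge z_r$,

$$\begin{aligned}(\lambda_r-1)\Delta_r&=\epsilon_rt_{r+1}\left(\alpha-\frac{\alpha(1+\epsilon_r)^3}{z_{r+1}}\right)\ge\epsilon_rt_{r+1}\,\frac{z_r^2-Q_r-Q_r^2}{z_r}\\&=t_{r+1}\big((1+\epsilon_r)z_r-z_{r+1}\big)=\beta_r-\beta_{r+1}.\end{aligned}$$

(c) The function $\sqrt Q$ is 1-Lipschitz, so (1) gives $\sqrt{Q_{r+1}}\ge\sqrt{Q_r}\,(1-\epsilon_r\sqrt{Q_r})$. Hence

$$Q_{r+1}^{-1/2}\le Q_r^{-1/2}+\frac{\epsilon_r}{1-\epsilon_r\sqrt{Q_r}}\le Q_r^{-1/2}+2\ln(1+\epsilon_r).$$

Since $Q_0^{-1/2}\le2$, we get $Q_r^{-1/2}\le2(1+\ln(B/t_r))$, and so $1/\epsilon_r\le256(1+\ln(B/t_r))^4$. Also $t_r\le2(t_r-t_{r+1})/\epsilon_r$. Therefore

$$\sum_r\frac{t_r}{\epsilon_r^3}\le2\cdot256^4\int_0^B\left(1+\ln\frac Bt\right)^{16}dt=O(B).\qquad\square$$

### 3.3 The phased greedy algorithm

Let $\mathcal A_r$ be the set of pairs $(h,(1+\epsilon_r)^\ell)$ with $h\in\mathcal H$ and $\ell=0,1,\dots,\lceil\log_{1+\epsilon_r}B\rceil$. Then $|\mathcal A_r|=O(K/\epsilon_r)$. Let $d_r=\Delta_r/\lceil\Delta_r\rceil\le1$.

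---

**Algorithm PG**

Initialization: for $0\le r<m$, let $\mathcal E_r$ be a copy of $\mathcal E(\mathcal A_r,\epsilon_r)$.

On instance $x_i$, execute phases $r=m-1,\dots,0$, stopping as soon as $x_i$ is closed. Phase $r$ consists of $\lceil\Delta_r\rceil$ rounds of the following form:

1. Give $F_i$ to $\mathcal E_r$, and receive an action $(h,\tau)$.
2. With probability $d_r/\tau$, start a fresh run of $h$, and continue it for time $\tau$ or until $x_i$ is closed.
3. Report gain 1 to $\mathcal E_r$ if $x_i$ was closed in this round, and gain 0 otherwise.

If $x_i$ is open after phase 0, run any heuristic until it is closed.

---

Step 3 rewards a run that hits the time limit as well as one that succeeds. For this reason the learner never needs to know how a truncated run would have ended. Our main result is the following.

**Theorem 3.** *For every instance sequence, **PG** satisfies, simultaneously for all $j$,*

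$$\mathbb E\Big[\sum_{x\in\mathcal X_j}T(x)\Big]\le\alpha_B\,\mathrm{OPT}_j+O\big(KB\log(2KM)\big).$$

*It uses $O(|F_i|KB)$ arithmetic operations on instance $x_i$. The hidden constants are absolute.*

*Proof.* Fix a feature $j$ and a schedule $S$, and define

$$U(t)=\sum_{x\in\mathcal X_j}\Pr[T(S,x)>t].$$

Let $R_r$ be the expected number of instances in $\mathcal X_j$ that are open after phase $r$, with $R_m=|\mathcal X_j|$. Let $A_r$ be $d_r$ times the expected number of phase-$r$ rounds played on $\mathcal X_j$.

A round of phase $r$ uses at most $d_r$ time in conditional expectation. An instance that survives the phase goes through all its rounds. Hence

$$\mathbb E\Big[\sum_{x\in\mathcal X_j}T(x)\Big]\le\sum_{r<m}A_r+BR_0,\qquad A_r\ge\Delta_rR_r.\tag2$$

*One phase.* The first $t_r$ time units of $S$ consist of runs of total length at most $t_r$, where all pieces of a suspended and resumed run count as one run. Discard the runs shorter than 1, which cannot succeed. Round the other lengths up to obtain actions $(h_\ell,\tau_\ell)\in\mathcal A_r$ with $\sum_\ell\tau_\ell\le(1+\epsilon_r)t_r$.

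In any round of phase $r$ on an instance $x$, the mean gains satisfy

$$\mu(h,\tau)\ge\frac{d_r}\tau\Pr[T(h,x)\le\tau].$$

Indeed, a run that would succeed within time $\tau$ either solves $x$ or hits the time limit first. By the union bound,

$$\sum_\ell\tau_\ell\,\mu(h_\ell,\tau_\ell)\ge d_r\big(1-\Pr[T(S,x)>t_r]\big).$$

Sum this over the phase-$r$ rounds played on $\mathcal X_j$, of which there are at most $\Delta_r/d_r$ per instance, and take expectations. In the notation of Lemma 1,

$$(1+\epsilon_r)t_rG^*\ge A_r-\Delta_rU(t_r).$$

The expected gain of $\mathcal E_r$ in these rounds is $G=R_{r+1}-R_r$. With $E_r=4|\mathcal A_r|\ln(M|\mathcal A_r|)/\epsilon_r$, Lemma 1 now gives

$$A_r\le(1+\epsilon_r)^2t_r\,(R_{r+1}-R_r+E_r)+\Delta_rU(t_r).\tag3$$

*Summing the phases.* By definition, $\lambda_r(1+\epsilon_r)^2t_r=\beta_{r+1}$. Using (2), then (3) and Lemma 2(b),

$$\begin{aligned}A_r&\le\lambda_rA_r-(\lambda_r-1)\Delta_rR_r\\&\le\beta_{r+1}R_{r+1}-\beta_rR_r+\alpha(t_r-t_{r+1})U(t_r)+\beta_{r+1}E_r.\end{aligned}$$

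The first two terms telescope, and $U$ is nonincreasing. Therefore

$$\sum_{r<m}A_r+\beta_0R_0\le\beta_m|\mathcal X_j|+\alpha\int_{t_m}^BU(t)\,dt+\sum_{r<m}\beta_{r+1}E_r.$$

Here $\beta_0\ge B$. Also $z_m<\alpha$, and $U(t)=|\mathcal X_j|$ for $t<1$, so $\beta_m|\mathcal X_j|\le\alpha\int_0^{t_m}U$. By (2), the expected time spent on $\mathcal X_j$ is at most

$$\alpha\int_0^BU(t)\,dt+\sum_{r<m}\beta_{r+1}E_r.$$

The integral equals $\sum_{x\in\mathcal X_j}\mathbb E[\min\{B,T(S,x)\}]$. Each term of the last sum is $O(K\log(2KM)\,t_r/\epsilon_r^3)$. Lemma 2(c), followed by the infimum over $S$, gives the stated bound.

Finally, phase $r$ has at most $2t_r$ rounds, each taking $O(|F_i|K/\epsilon_r)$ operations. Lemma 2(c) bounds the total. □

Theorem 3 is particularly useful for rare features. If a feature holds on only $\sqrt n$ instances, then for large $n$ the additive term of Theorem 2 exceeds the cost of timing out on all of them. The additive term of Theorem 3 is unaffected by the number of other instances.

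## 4 Lower Bounds

We now show that both terms in Theorem 3 are essentially the best possible.

### 4.1 The additive term

**Theorem 4.** *There are absolute constants $c,K_0>0$ with the following property. Let $B\ge128$ and $M\ge K\ge K_0$. For every online algorithm in the model of §1.1, there are an instance sequence and a feature $j$ such that*

$$\mathbb E\Big[\sum_{x\in\mathcal X_j}T(x)\Big]\ge4\,\mathrm{OPT}_j+cKB\log M.$$

*Proof.* Let $\theta=B/128$. Let $\mathcal A$ be the set of pairs $(h,\tau)$ in which $\tau\in[1,\theta]$ is a power of two, so that $K/8\le|\mathcal A|\le K$. Set

$$p=2^{-10},\qquad d=\lfloor(\log_2M)/20\rfloor,\qquad n=\lfloor p|\mathcal A|d/1024\rfloor.$$

For large $K_0$ we have $|\mathcal A|\ge1024$ and $n=\Theta(K\log M)$.

*Instances.* Instance $x_i$ is described by hidden bits $b_i(a)$, $a\in\mathcal A$. When a run of $h$ reaches age $\tau$ with $(h,\tau)\in\mathcal A$, it *reads* $b_i(h,\tau)$ with probability $\tau/\theta$. It solves the instance exactly when it reads a 1.

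The read probabilities in a run of length $\tau$ sum to at most $2\tau/\theta$. So any algorithm makes at most $2B/\theta=256$ reads per instance in expectation. On the other hand, if $b_i(a)=1$, the restart schedule $\langle a,a,\dots\rangle$ solves $x_i$ in expected time at most $\theta$.

*Features.* Fix a feature matrix $\Phi\in\{0,1\}^{n\times M}$ with two properties.

1. It has at most $2pnM$ ones.
2. For any assignment of bits to at most $d$ rows, the fraction of columns matching it is at least half its probability under independent Bernoulli($p$) bits.

Such a matrix exists. With independent Bernoulli($p$) entries, property 1 fails with probability at most $1/2$. Since $Mp^d\ge\sqrt M$, Chernoff's bound shows that property 2 fails with probability at most $(2n+1)^de^{-\sqrt M/8}$, which is below $1/2$ for large $K_0$. Property 2 also makes each $F_i$ nonempty.

*Independent bits.* Let $P$ be the law of the process when all $b_i(a)$ are independent Bernoulli($p$). An unread bit is independent of the history. So $x_i$ is solved with probability at most $256p=1/4$, and

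$$P[x_i\text{ unsolved},\ b_i(a)=1]\ge p\left(\tfrac34-P[b_i(a)\text{ is read}]\right).$$

Averaged over $a$, the right side is at least $p/2$. Averaged over $a$, the probability that at least $d$ entries of column $a$ of $b$ are ever read is at most $256n/(|\mathcal A|d)\le p/4$.

Let $V_{i,a}$ be the event that $x_i$ is unsolved, $b_i(a)=1$, and fewer than $d$ entries of column $a$ are ever read. We have shown that the average of $P[V_{i,a}]$ over $a$ is at least $p/4$.

*Planting a feature.* Let $P_{a,j}$ be the law obtained by replacing column $a$ of $b$ with column $j$ of $\Phi$. Fix the random coins of the algorithm and the heuristics. The process is then a decision tree that reads bits of $b$. So $V_{i,a}$ is a disjoint union of events, each of which prescribes some bits of $b$, at most $d$ of them in column $a$. By property 2,

$$\frac1M\sum_jP_{a,j}[V_{i,a}]\ge\frac12P[V_{i,a}].$$

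Under $P_{a,j}$, the event $V_{i,a}$ implies $x_i\in\mathcal X_j$ and $T(x_i)=B$. For uniformly random $(a,j)$, the algorithm therefore spends expected time at least $pnB/8$ on $\mathcal X_j$. Meanwhile $4\,\mathrm{OPT}_j\le4\theta|\mathcal X_j|$, which has mean at most $pnB/16$ by property 1. Some choice of $a$, $j$ and $b$ thus gives a difference of at least $pnB/16=\Omega(KB\log M)$. □

### 4.2 The ratio

**Theorem 5.** *Fix $\kappa,\delta>0$. Suppose a randomized online algorithm runs in time polynomial in $k$, $B$ and $n$, and for $M=1$ and all sufficiently large $B$ guarantees*

$$\mathbb E\Big[\sum_{i=1}^nT(x_i)\Big]\le\left(4-\frac{4\pi^2+\kappa}{\ln^2B}\right)\mathrm{OPT}_1+\mathrm{poly}(k,B)\,n^{1-\delta}.$$

*Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if all heuristics are deterministic, with running times in $\{1,\infty\}$.*

We reduce from LABEL COVER. An instance is a bipartite multigraph with an alphabet $\Sigma$ and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(v))=\sigma(u)$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

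Dinur and Steurer [6, Corollary 1.4] proved that for each constant $c>0$, it is NP-hard to distinguish value 1 from value at most $(\ln N)^{-c}$, on instances of size $N$ with $|\Sigma|\le N$. (Any edge weights can be rounded and replaced by parallel edges, at polynomial cost in size.)

The next lemma is a version of Feige's coverage construction [7] with an explicit error term.

**Lemma 3.** *Given a LABEL COVER instance with $t$ edges and an integer $D\ge2$, there are $t|\Sigma|$ sets and a distribution on points with the following properties.*

*(a) A random point, with the list of sets containing it, can be sampled in time polynomial in $N$ and $D$.*

*(b) If the value is 1, some $t$ sets cover all points.*

*(c) If the value is at most $D^{-5}$, any collection of $yt$ sets misses a random point with probability at least $e^{-y}-2/D$.*

*Proof.* Give each right vertex $v$ a total of $\deg(v)$ clones, so that there are $t$ clones. A *query* at a left vertex $u$ consists of a uniform edge $e=(u,v)$ at $u$ and a uniform clone $c$ of $v$.

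To sample a point, choose $u$ with probability $\deg(u)/t$. Then choose independent queries $(e_1,c_1),\dots,(e_D,c_D)$ at $u$, and a uniform function $\chi:\Sigma\to\{1,\dots,D\}$. Each $c_i$ is uniform over all clones. There is one set for each clone $c$ and label $s$. It contains the point if $c_i=c$ and $\chi(\pi_{e_i}(s))=i$ for some $i$. This gives (a).

For (b), take a labeling $\sigma$ satisfying all edges, and pair each clone with the label of its vertex. The query with index $\chi(\sigma(u))$ shows that the point is covered.

For (c), let $\mathcal L_i$ be the list of labels that the collection pairs with $c_i$. Let $W=\sum_i|\mathcal L_i|$, so that $\mathbb EW=Dy$. If the sets $\pi_{e_i}(\mathcal L_i)$ are pairwise disjoint, the point is missed with probability at least $(1-1/D)^W$ over $\chi$. By Jensen's inequality,

$$\mathbb E(1-1/D)^W\ge e^{-y-y/(D-1)}\ge e^{-y}-1/D.$$

We must subtract the contribution of the events $C_{i,i'}$ that $\pi_{e_i}(\mathcal L_i)$ meets $\pi_{e_{i'}}(\mathcal L_{i'})$, for $i<i'$. On $C_{i,i'}$, the inequality $e^{-x/D}\le D/x$ gives $(1-1/D)^W\le D^2/(|\mathcal L_i||\mathcal L_{i'}|)$.

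Consider the following random labeling. Each right vertex takes a random label from the list of a random clone. Each left vertex makes a query and projects a random label from the resulting list. Undefined choices are filled in arbitrarily. The expected fraction of satisfied edges is at least

$$\mathbb E\big[\mathbf 1_{C_{i,i'}}/(|\mathcal L_i||\mathcal L_{i'}|)\big],$$

so this expectation is at most $D^{-5}$. All pairs together therefore contribute at most $D^2\cdot D^2\cdot D^{-5}=1/D$. □

As in [8], we combine many disjoint copies of this set system with decreasing weights. The choice of weights determines the second-order term.

*Proof of Theorem 5.* Choose an integer $C\ge1$ with $4\pi^2(1+3/C)^2\le4\pi^2+\kappa/4$. Take a LABEL COVER instance of large size $N$, with $t\le N$ edges, whose value is either 1 or at most $(\ln N)^{-46}$. Set

$$L=C\ln N,\qquad B=N^{C+3},\qquad D=\lceil L^9\rceil,\qquad\epsilon=2/D,\qquad\xi=\frac\pi{2L}.$$

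For large $N$ we have $(\ln N)^{-46}\le D^{-5}$. Hidden constants below may depend on $C$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

*The weights.* Let $u^*$ maximize $e^{u/2}\sin(\xi u)$ on $[0,2L]$. Then $\tan(\xi u^*)=-2\xi$, so $2L-u^*\le2$ and $\sin(\xi u^*)\le2\xi$. Define

$$f(u)=\begin{cases}0&u<0,\\ \sin(\xi u)&0\le u\le u^*,\\ \sin(\xi u^*)\,e^{-(u-u^*)/2}&u>u^*.\end{cases}$$

This function is continuous and piecewise smooth, with

$$\|f\|^2=L+O(1),\qquad\|f'\|^2\le\xi^2(L+1).\tag4$$

The function $X_0(u)=Ne^{u/2}f(u)$ is nondecreasing and at most $N^{C+1}$. Choose an integer $J\in[\max X_0-2,\max X_0]$. For $\ell=1,\dots,J$, let $u_\ell$ be the first point at which $X_0=\ell$, and put $\rho_\ell=e^{-u_\ell}$. Define

$$Z=\sum_\ell\rho_\ell,\qquad X(u)=|\{\ell:u_\ell\le u\}|,\qquad g(u)=X(u)e^{-u/2}/N.$$

Since $X_0-2\le X\le X_0$, we have $0\le g\le f\le1$ and $\|f-g\|\le2/N$.

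Take $J$ disjoint copies of the set system of Lemma 3. Each set is a heuristic, which solves its points in time 1 and solves nothing else. A random instance $x$ is a random point of copy $\ell$, where $\ell$ has probability $\rho_\ell/Z$. Both $k$ and $B$ are polynomial in $N$. Instances can be sampled in polynomial time, up to exponentially small error.

*Value 1.* Cover the copies in order, using $t$ sets for each. This takes time $tJ\le B$. The expected solution time is at most

$$\frac tZ\sum_\ell\ell\rho_\ell=\frac tZ\int_0^\infty\frac{X(u)(X(u)+1)}2e^{-u}du\le Y,\qquad\text{where }Y=\frac{tN^2}{2Z}\left(\|f\|+\frac1N\right)^2.$$

In particular, $Y\ge1$.

*Small value.* Fix any schedule $S$, and let $R(s)=Z\Pr[T(S,x)>ts]$. For $u\ge0$, put

$$p=e^{-u},\qquad s(u)=\int_0^uX(v)\,dv=\sum_\ell(u-u_\ell)_+.$$

By time $ts(u)$, the schedule has tried $y_\ell t$ sets of copy $\ell$, for some numbers with $\sum_\ell y_\ell\le s(u)$. Lemma 3(c) gives

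$$R(s(u))+p\,s(u)\ge\sum_\ell\big[\rho_\ell(e^{-y_\ell}-\epsilon)_++py_\ell\big].\tag5$$

Elementary minimization shows that

$$\varphi_\ell:=\min_{y\ge0}(\rho_\ell e^{-y}+py)=\min\{\rho_\ell,p\}+p(u-u_\ell)_+\le p(1+u).$$

The $\ell$-th term of (5) is nonnegative and at least $\varphi_\ell-\epsilon\rho_\ell$. It is therefore at least

$$\varphi_\ell-\min\{\epsilon\rho_\ell,\varphi_\ell\}\ge\varphi_\ell-\sqrt{\epsilon\rho_\ell\,p(1+u)}.$$

We also have

$$\sum_\ell\min\{\rho_\ell,p\}=\int_u^\infty X(v)e^{-v}dv,\qquad\sum_\ell\sqrt{\rho_\ell}=\frac N2\int_0^\infty g(v)\,dv=O(NL).$$

Substituting into (5) and cancelling $p\,s(u)$ yields

$$R(s(u))\ge\int_u^\infty X(v)e^{-v}dv-O\big(NL\sqrt{\epsilon(1+u)}\,e^{-u/2}\big).$$

Since $s(3L)\le3LJ\le B/t$, we can integrate to obtain

$$\begin{aligned}\frac Z{tN^2}\,\mathbb E[\min\{B,T(S,x)\}]&\ge\frac1{N^2}\int_0^{3L}R(s(u))X(u)\,du\\&\ge\int_0^{3L}\!\!\int_u^\infty g(u)g(v)e^{-(v-u)/2}\,dv\,du-O(\sqrt\epsilon\,L^{5/2})\\&\ge\tfrac12\,\mathcal I(g)-O(L^{-2}),\end{aligned}\tag6$$

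where

$$\mathcal I(g)=\iint g(u)g(v)e^{-|u-v|/2}\,du\,dv.$$

The last step of (6) uses $\epsilon=O(L^{-9})$, and $g(u)\le e^{-(u-2L)/2}$ for $u\ge3L$.

The Fourier transform of $e^{-|u|/2}$ is $4/(1+4\zeta^2)$. It lies in $[0,4]$ and is at least $4-16\zeta^2$. By Plancherel's theorem, $|\mathcal I(g)-\mathcal I(f)|\le16\|f\|/N$, and by (4),

$$\mathcal I(f)\ge4\|f\|^2-16\|f'\|^2\ge\left(4-\frac{4\pi^2}{L^2}-O(L^{-3})\right)\|f\|^2.$$

Recall that $\ln B=(1+3/C)L$. By (6) and the choice of $C$, for large $N$ every schedule satisfies

$$\mathbb E[\min\{B,T(S,x)\}]\ge\left(4-\frac{4\pi^2+\kappa/2}{\ln^2B}\right)Y.\tag7$$

*Distinguishing the cases.* Run the assumed algorithm on $n$ independent random instances. Choose $n$ polynomial in $N$ and large enough that the additive term per instance is at most $\kappa/(4\ln^2B)$. If the value is 1, the expected average time is at most

$$\left(4-\frac{4\pi^2+3\kappa/4}{\ln^2B}\right)Y.$$

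Suppose instead that the value is small. While an instance is open, the algorithm sees only failures. Given its random bits and the earlier instances, it thus follows a fixed schedule that is independent of the current instance. Its expected average time is therefore at least the right side of (7).

The two cases differ by at least $\kappa/(4\ln^2B)$, and the average time lies in $[0,B]$. Polynomially many independent simulations distinguish them with bounded error. □

## 5 Related Work

To our knowledge, all earlier polynomial-time guarantees for this problem against arbitrary instance sequences have ratio at least 4, and those with ratio exactly 4 have an additive term that grows with $n$.

### 5.1 Scheduling approaches

Luby *et al.* [13] studied restart schedules for a single heuristic. The geometrically spaced run lengths in Theorem 4 reflect the same obstacle as their logarithmic lower bound.

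The ratio 4 for greedy min-sum covering goes back to Bar-Noy *et al.* [2]. Feige *et al.* [8] simplified its proof and showed that no smaller constant is achievable unless P = NP. Theorem 5 follows their plan of combining weighted copies of a hard coverage instance [7]. What is new is the choice of weights and the error analysis that yields $4\pi^2$. Corrections of order $1/\ln^2$ are familiar from finite sections of the inequalities of Hardy and Hilbert [19], which suggested the form of $\alpha_B$.

### 5.2 Machine learning approaches

Lemma 1 combines the arguments of [1] and [10], and we claim no novelty for it. Blum and Mansour [4] give the sleeping experts algorithm used in [18]. Blum and Lykouris [3] study overlapping groups under costly feedback, and emphasize the need for bounds that do not depend on the size of the whole population.

The planting argument in Theorem 4 is in the spirit of lower bounds for bandits with expert advice, such as that of Chase *et al.* [5].

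### 5.3 Integrated approaches

Streeter and Golovin [15] replaced the steps of the greedy algorithm by online learners, including bandit learners. Radlinski *et al.* [14] used a similar idea for ranking. The device of starting a run with probability inversely proportional to its length is also from [15]. Golovin *et al.* [12] combine online greedy methods with time selection functions for a maximization objective.

For online MIN-SUM SET COVER, Fotakis *et al.* [9] obtained ratio 11.713 by gradient descent and rounding. Gergatsouli and Tzamos [11] obtained ratio 4 with an additive term of order $\sqrt n$ under full feedback. Their framework gives order $n^{2/3}$ when feedback must be paid for. Theorem 3 improves the ratio and removes the dependence on $n$ in this special case as well (take $M=1$ and $B=k$).

Ratio 1 with a sublinear additive term is possible if exponential computation is allowed [16]. Theorem 5 does not apply to such algorithms.

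## 6 Conclusions

We have proved three facts about learning feature-dependent schedules online.

1. A polynomial-time algorithm achieves ratio $\alpha_B<4$ on all features at once, with an additive term independent of the number of instances.
2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in polynomial time, with an additive term $\mathrm{poly}(k,B)\,n^{1-\delta}$, is $4-(4\pi^2+o(1))/\ln^2B$.
3. For large $B$ and $M\ge k\log_2B$, the best additive term for any ratio between $\alpha_B$ and 4 is $\Theta(kB\log B\log M)$.

Two questions remain open. One is the exact additive term when there are few features or all heuristics are deterministic. The other is whether a version of **PG** with tuned constants is competitive on solver competition data.
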